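# Optimal estimation and ranking in a generalized Bradley–Terry model with proportionally many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covariate-adjusted Bradley–Terry model when the number $p$ of covariates is proportional to the number $N$ of comparisons. Pairs are drawn uniformly from $n$ subjects with bounded merits, and a subject plays $d\gg\log n$ games on average. The covariates are centered Gaussian with an unknown and unrestricted covariance matrix, and their total effect has a fixed positive variance. No sparsity is assumed. For $p/N\to\kappa\in(0,1)$, we show that the solution of one scalar equation determines three asymptotic minimax limits. These are the prediction error of the regression coefficient, the variance of an estimated merit (when $d\gg\log^2n$), and the smallest gap at which the top $K=n^{o(1)}$ subjects can be recovered. We construct an estimator that comes arbitrarily close to all three limits without knowing the covariance or the signal strength. For $d\gg\log^2 n$ it also gives asymptotically valid confidence intervals for the merits. When $\liminf p/N\ge1$, the lower bounds are those obtained by discarding the covariates.

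**Key words:** Asymptotic normality, Bradley–Terry model, Covariate, Minimax lower bound, Proportional asymptotics, Top-$K$ ranking.

**Mathematics Subject Classification:** 62J15, 62F12, 62C20, 62J12.

## 1 Introduction

The outcome of a paired comparison depends on the two subjects and on the circumstances of their meeting. The model of Bradley and Terry (1952) describes the first part by giving each subject $i$ a merit $\beta_i$. Yan (2025) described the second part by attaching a covariate vector to each comparison. If game $t$ is played by the ordered pair $(i_t,j_t)$, with covariate $z_t\in\mathbb R^p$, then
$$
\mathbb P(y_t=1\mid i_t,j_t,z_t)=\mu(\beta_{i_t}-\beta_{j_t}+z_t^\top\gamma),\qquad \mu(x)=\frac{e^x}{1+e^x}. \tag{1}
$$
Here $y_t=1$ if $i_t$ wins and $y_t=-1$ otherwise. Reversing the pair changes the signs of $z_t$ and $y_t$.

Yan proved that the maximum likelihood estimator (MLE) is consistent when, roughly, $p=o(n/\log n)$, and asymptotically normal when $p$ is fixed. That paper asks how a diverging $p$ affects inference on the merits. The underlying question is how much a ranking loses because the covariate effects must be learned from the same games.

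We answer this question for Gaussian covariates with $p$ proportional to $N$. In this regime $\gamma$ cannot be estimated consistently. The covariate effect $z_t^\top\gamma$, which has variance $\rho$, splits into a part that can be learned and a residual of variance $v_*$. The merits can be estimated as accurately as if the first part were observed and the residual were added to the logistic noise, and no more accurately. The residual variance solves
$$
v\,\bar J_v=\frac{\kappa(\rho-v)}{\rho-\kappa v}, \tag{2}
$$
where $\bar J_v$ is the average Fisher information that one game carries about a merit when the residual variance is $v$.

Under the assumptions of Section 2, with $\kappa<1$, our contributions are the following.

- We show that $v_*$ is the asymptotic minimax prediction error for $\gamma$. The lower bound applies to all estimators. Its proof uses a prior under which an unknown covariance matrix turns the problem, up to a negligible error, into one with Zellner's $g$-prior.
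- For $d\gg\log^2n$, we construct asymptotically normal estimators of the merits, with estimable variances. A local minimax bound shows that these variances are optimal up to a factor that can be made arbitrarily close to one.
- For $d\gg\log n$ and $K=n^{o(1)}$, we find the minimax threshold for exact top-$K$ recovery, including its constant. It lies strictly between the threshold with $\gamma$ known and the threshold with the covariates ignored.

### 1.1 Related work

Without covariates, the theory for many subjects begins with Simons and Yao (1999). Chen, Gao and Zhang (2022) found the sharp top-$K$ threshold, and Gao, Shen and Zhang (2023) obtained normal limits and local minimax constants. Han, Luo and Xu (2026) treat general comparison graphs. Fan, Hou and Yu (2024) study subject-level covariates, and Dong et al. (2024) study comparison-level covariates of fixed dimension. Liu et al. (2026) allow high-dimensional covariates under sparsity.

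For logistic regression with $p\asymp N$ and no merits, Sur and Candès (2019) and Zhao, Sur and Candès (2022) describe the MLE. Sterzinger (2026) treats a penalized estimator with an intercept. Barbier et al. (2019) compute Bayes-optimal errors when the covariates are known to be isotropic. Our Lemma 2 adapts the cavity method for log-concave posteriors, as in Barbier, Panchenko and Sáenz (2022) and Sáenz and Sur (2026), to a design observed only through its column space.

The closest result for an unknown covariance is that of Dicker (2013). In the linear model, it shows that a James–Stein estimator is asymptotically optimal among linearly equivariant predictors, and that equivariant prediction is trivial when $p>N$. Our lower bounds concern binary outcomes, cover the merits, and do not require equivariance. Passing to the triangular group is a classical device (Giri, Kiefer and Stein, 1963). To our knowledge, the prior in Lemma 6 and the three minimax limits are new. Our estimator of the signal strength follows the moment methods of Dicker (2014) and Chen, Liu and Mukherjee (2024).

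Section 2 gives the assumptions and the estimator. Section 3 states the main results, and Section 4 treats $p\ge N$. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Estimation

There are $N$ independent games among $n$ subjects, and $d=2N/n$ is the mean number of games per subject. Write $o_t=\beta_{i_t}-\beta_{j_t}$, $u_t=z_t^\top\gamma$ and $x_{ti}=1\{i_t=i\}-1\{j_t=i\}$. All parameters may depend on $n$.

**Assumption 1.** Each pair $(i_t,j_t)$ is uniform on the ordered pairs of distinct subjects. As $n\to\infty$, $d/\log n\to\infty$.

**Assumption 2.** The covariate $z_t\sim N(0,\Sigma)$ is independent of the pair, and $\Sigma$ is positive definite. Moreover, $p/N\to\kappa\in(0,1)$ and $\rho_n:=\gamma^\top\Sigma\gamma\to\rho\in(0,\infty)$.

**Assumption 3.** The merits are uniformly bounded, and their empirical distribution converges weakly to a law $\nu$.

Merits are identified up to a common shift, so we estimate $\beta_i-\bar\beta$, where $\bar\beta=n^{-1}\sum_i\beta_i$.

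Throughout, $G$ is a standard normal variable. Adding an $N(0,v)$ error to the linear predictor gives the link, score and information
$$
F_v(x)=\mathbb E\mu(x+\sqrt vG),\qquad \psi_v(y,x)=\partial_x\log F_v(yx),\qquad I_v(x)=\frac{F_v'(x)^2}{F_v(x)F_v(-x)}.
$$
For $0\le v\le\rho$, put
$$
g_v(x)=\mathbb E I_v(x+\sqrt{\rho-v}\,G),\qquad J_v(b)=\int g_v(b-x)\,\nu(dx),\qquad \bar J_v=\int J_v(b)\,\nu(db).
$$
Thus $J_v(b)$ is the information per game about a merit equal to $b$, when all of $u_t$ except a residual of variance $v$ is observed. The case $v=0$ corresponds to a known $\gamma$. The case $v=\rho$ corresponds to discarding the covariates.

**Proposition 1.** *The function $J_v(b)$ is continuous and strictly decreasing in $v$. For $\kappa'>0$ and $0\le\delta<1$, the equation*
$$
v\bar J_v=\frac{\kappa'(\rho-v)}{\rho-\delta v} \tag{3}
$$
*has a unique solution $v(\kappa',\delta)$ in $[0,\rho]$. It lies in $(0,\rho)$ and is continuous in $(\kappa',\delta)$. The solution $v_*=v(\kappa,\kappa)$ of (2) tends to $\rho$ as $\kappa\uparrow1$.*

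We now define the estimator. Fix an integer $L\ge3$ and let $M=\lfloor N/L\rfloor$. The first $M$ games form the pilot block $\mathcal P$, and the next $M$ form the calibration block $\mathcal C$. The remaining games form the main block $\mathcal M$. Divide the subjects at random into $L$ groups of nearly equal size. A fixed number of subjects of special interest may be placed in the first group.

The following steps are carried out separately for each group $\mathcal G$. Let $\mathcal T$ consist of the main games in which no member of $\mathcal G$ plays. Let $Z_0$ be the $N_0\times p$ covariate matrix of $\mathcal P\cup\mathcal T$. Denote its column space by $\mathcal V$ and the projection onto $\mathcal V$ by $\Pi$.

**Step 1 (pilot).** Let $y_{\mathcal P}\in\mathbb R^{N_0}$ contain the pilot outcomes, padded with zeros. Set
$$
W_i=\frac n{2M}\sum_{t\in\mathcal P}x_{ti}y_t,\qquad 
\hat\xi=\left\{\frac{N_0\,(N_0\,y_{\mathcal P}^\top\Pi y_{\mathcal P}-pM)_+}{(N_0-p)M^2}\right\}^{1/2}.
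$$
Let $(\hat\beta,\hat\sigma)$ be the solution $(b,s)$, with $\sum_ib_i=0$, of
$$
\frac1{n-1}\sum_{j\ne i}\mathbb E\tanh\frac{b_i-b_j+sG}2=W_i\quad(1\le i\le n),\qquad
\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\Big[G\tanh\frac{b_i-b_j+sG}2\Big]=\hat\xi. \tag{4}
$$
Write $\hat o_t=\hat\beta_{i_t}-\hat\beta_{j_t}$.

**Step 2 (covariate direction).** Put $\hat c=\hat\sigma^2N_0/p$. Let $\hat f$ be the mean of the density on $\mathcal V$ proportional to
$$
\exp\{-\|u\|^2/(2\hat c)\}\prod_{t\in\mathcal T}\mu\{y_t(\hat o_t+u_t)\}.
$$
This is the posterior under a $g$-prior (Zellner, 1986). Define $\hat\gamma$ by $Z_0\hat\gamma=\hat f$.

**Step 3 (calibration).** Set
$$
\tilde\gamma=\frac{\hat\sigma}{\hat\xi}\cdot\frac{\sum_{t\in\mathcal C}y_tz_t^\top\hat\gamma}{\sum_{t\in\mathcal C}(z_t^\top\hat\gamma)^2}\,\hat\gamma,\qquad 
\hat\alpha^2=\frac1M\sum_{t\in\mathcal C}(z_t^\top\tilde\gamma)^2,\qquad \hat v=(\hat\sigma^2-\hat\alpha^2)_+.
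$$

**Step 4 (merits).** For $i\in\mathcal G$, let $D_i$ be the number of main games played by $i$, and set
$$
\hat J_i=\frac1{n-1}\sum_{j\ne i}\mathbb EI_{\hat v}(\hat\beta_i-\hat\beta_j+\hat\alpha G),\qquad
\tilde\beta_i=\hat\beta_i+\frac1{D_i\hat J_i}\sum_{t\in\mathcal M}x_{ti}\,\psi_{\hat v}(y_t,\hat o_t+z_t^\top\tilde\gamma).
$$

If a step is undefined, the output is set to zero. The proofs show that this has probability tending to zero. Step 1 is a convex problem, and Step 2 asks for the mean of a smooth, strongly log-concave density. The only tuning parameter is $L$.

Let $\ell_L=(1-2/L)(1-1/L)^2$, the limit of $|\mathcal T|/N$. We always take $L$ so large that $\kappa<\ell_L+1/L$, and we put
$$
v_L=v\Big(\frac{\kappa}{\ell_L},\frac{\kappa}{\ell_L+1/L}\Big).
$$
By Proposition 1, $v_L\to v_*$ as $L\to\infty$.

## 3 Theoretical properties

Write $\|a\|_\Sigma^2=a^\top\Sigma a$. The lower bounds are taken over
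$$
\mathcal S_n=\{(\Sigma,\gamma):\Sigma\succ0,\ |\gamma^\top\Sigma\gamma-\rho|\le N^{-1/4}\}.
$$
The upper bounds hold along every sequence satisfying Assumptions 1–3, and hence uniformly over $\mathcal S_n$.

### 3.1 Estimation of $\gamma$

The idea of the proof is to reduce both bounds to one Bayesian model in which only the column space of the design is observed. Integration by parts gives an exact identity for its posterior. Removing one outcome at a time turns that identity into (3).

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) For each group, $\|\tilde\gamma-\gamma\|_\Sigma^2\to v_L$ in probability.*

*(b) For every estimator $\check\gamma$, even one that knows $\beta$ and $\rho$, and every $\epsilon>0$,*
$$
\sup_{(\Sigma,\gamma)\in\mathcal S_n}\mathbb P\big(\|\check\gamma-\gamma\|_\Sigma^2\ge v_*-\epsilon\big)\to1.
$$

**Remark 1.** Taking all merits equal gives the asymptotic minimax prediction error of ordinary logistic regression with Gaussian covariates of unknown covariance.

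### 3.2 Asymptotic normality of $\tilde\beta$

The main games of a subject are not used to fit the covariate effect for its own group. Given that fit, they follow a low-dimensional model whose link is exactly of the form $F_v$. Step 4 is a scoring step in this model.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $d/\log^2n\to\infty$. Fix $k$, place subjects $1,\ldots,k$ in the first group, and suppose that $\beta_i\to b_i$ for $i\le k$.*

*(a) We have*
$$
\Big((D_i\hat J_i)^{1/2}(\tilde\beta_i-\beta_i+\bar\beta)\Big)_{i\le k}\Rightarrow N(0,I_k),\qquad 
\frac{D_i\hat J_i}{d}\xrightarrow{\ \mathbb P\ }\Big(1-\frac2L\Big)J_{v_L}(b_i).
$$

*(b) For $H>0$, let $\mathcal B_n(H)$ consist of the vectors $\beta'$ obtained from $\beta$ by changing $\beta_1$ by at most $H/\sqrt d$. Every estimator $\check\beta_1$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\beta'\in\mathcal B_n(H),\,(\Sigma,\gamma)\in\mathcal S_n}
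\mathbb E\min\{d(\check\beta_1-\beta_1'+\bar\beta')^2,\,4H^2\}\ \ge\ \frac1{J_{v_*}(b_1)+\pi^2/H^2}.
$$

Letting $L\to\infty$ in (a) and $H\to\infty$ in (b) identifies $1/\{dJ_{v_*}(b_1)\}$ as the local asymptotic minimax variance.

**Remark 2.** The interval $\tilde\beta_i\pm1.96(D_i\hat J_i)^{-1/2}$ has asymptotic coverage 95%. This includes $1/2<\kappa<1$, where the MLE does not exist with probability tending to one. Indeed, the $p-1$ covariate directions that are independent of the outcomes then separate them, by the theorem of Cover (1965).

### 3.3 Top-$K$ ranking

Let $\beta_{(1)}\ge\cdots\ge\beta_{(n)}$ be the ordered merits, and let $\Delta_K=\beta_{(K)}-\beta_{(K+1)}$. For $b\ge\max\operatorname{supp}\nu$, define
$$
\Delta_*=\Big\{\frac{2\log n}{d\,J_{v_*}(b)}\Big\}^{1/2}.
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $\log K=o(\log n)$. Fix $\epsilon\in(0,1)$.*

*(a) Suppose that $\beta_{(K)}\to b$ and $\Delta_K\ge(1+\epsilon)\Delta_*$. For every sufficiently large fixed $L$, the $K$ largest $\tilde\beta_i$ identify the top $K$ subjects with probability tending to one.*

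*(b) There are finite sets $\mathcal B_n$ of merit vectors with the following properties. Every sequence from these sets satisfies Assumption 3, $\beta_{(K)}\to b$ and $\Delta_K=(1-\epsilon)\Delta_*$. Every procedure satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\beta\in\mathcal B_n,\,(\Sigma,\gamma)\in\mathcal S_n}\mathbb P(\text{the selected set is not the top-}K\text{ set})\ge\epsilon.
$$

**Remark 3.** Proposition 1 gives $J_\rho(b)<J_{v_*}(b)<J_0(b)$. For every $\kappa\in(0,1)$, therefore, adjusting for the covariates strictly helps, and having to learn their effects strictly hurts.

## 4 Extension to more covariates than comparisons

With an unrestricted covariance, the gain from the covariates disappears as $p$ reaches $N$.

**Theorem 4.** *Replace the condition on $p/N$ in Assumption 2 by $\liminf p/N\ge1$. Then Theorems 1(b), 2(b) and 3(b) hold with $v_*=\rho$.*

In particular, $\check\gamma=0$ is then asymptotically minimax. The bounds for the merits involve only $J_\rho$, the information in the model with the covariates discarded.

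## 5 Summary and discussion

Equation (2) gives the cost of adjusting a ranking for proportionally many Gaussian covariates. The same residual variance governs prediction, inference on the merits and top-$K$ recovery.

The results have several limits. First, the covariates are Gaussian and independent of a uniformly random schedule, whereas Yan (2025) allows deterministic covariates. The two theories therefore complement each other. Second, we do not derive the distribution of the MLE. Third, the lower bounds use the fact that $\Sigma$ is unrestricted, and the least favorable matrices can be very ill conditioned. They do not apply when $\Sigma$ is known or suitably structured. Finally, the results are asymptotic, and no numerical study is reported. Unbalanced schedules and values of $K$ that grow polynomially in $n$ remain open.

## Appendix: Proofs

Constants $C$ may depend on the fixed quantities in the statement being proved, but not on $n$. Besides the inequalities of Bernstein, Hoeffding, Fano and van Trees (Gill and Levit, 1995), we use four standard results. In the first two, $\pi\propto e^{-V}$ is a law on a Euclidean space with $\nabla^2V\succeq c^{-1}I$.

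**(T1)** $\operatorname{Var}_\pi f\le c\,\mathbb E_\pi\|\nabla f\|^2$ (Brascamp and Lieb, 1976).

**(T2)** For $\tilde\pi\propto e^{-\tilde V}$, we have $W_2(\pi,\tilde\pi)\le c\,(\mathbb E_{\tilde\pi}\|\nabla V-\nabla\tilde V\|^2)^{1/2}$. This combines the logarithmic Sobolev and transport inequalities (Otto and Villani, 2000).

**(T3)** If $X$ has all moments and is independent of $G$, then $\frac d{ds}\mathbb E\operatorname{Var}(X\mid\sqrt sX+G)=-\mathbb E\{\operatorname{Var}(X\mid\sqrt sX+G)^2\}$ (Guo et al., 2011).

**(T4)** The group of upper triangular matrices with positive diagonal is solvable, hence amenable. So for every compact subset and every $\epsilon>0$, there is a random element $T$ such that $AT$ and $T$ are within $\epsilon$ in total variation for all $A$ in that subset. This is Reiter's property (Paterson, 1988).

Also, $|\mu^{(k)}|\le C_k\mu$ and $\partial_vF_v=F_v''/2$. Hence $|\psi_v|\le1$, and every partial derivative of $\psi_v$ in $(v,x)$ is bounded.

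### A.1 Proof of Proposition 1

Fix $x$. Let $u\sim N(0,\rho)$ and $\mathbb P(y\mid u)=\mu\{y(x+u)\}$. Put $\omega=\mathbb E(u\mid\sqrt su+G)$ and $v=(1/\rho+s)^{-1}$. Then $\omega\sim N(0,\rho-v)$ and $u\mid\omega\sim N(\omega,v)$.

Integration by parts in the density of $u$ given $(\omega,y)$ yields $\mathbb E(u-\omega\mid\omega,y)=v\psi_v(y,x+\omega)$. It also yields
$$
r:=1-\frac{\operatorname{Var}(u\mid\omega,y)}v=-\operatorname{Cov}\{u,\psi_0(y,x+u)\mid\omega,y\},\qquad \mathbb E(r\mid\omega)=vI_v(x+\omega), \tag{5}
$$
where the last equality follows from the law of total variance. By (T1), $0\le r<1$.

Apply (T3), conditionally on $y$, to $\mathbb E\operatorname{Var}(u\mid\omega,y)=v-v^2g_v(x)$. Since $dv/ds=-v^2$, this gives
$$
\frac{d g_v(x)}{ds}=\mathbb Er^2>0,\qquad \frac{d\{vg_v(x)\}}{ds}=-v\,\mathbb Er(1-r)\le0.
$$
So $J_v(b)$ is strictly decreasing in $v$, while $v\bar J_v$ is nondecreasing from $0$ to $\rho\bar J_\rho\in(0,1)$. The right side of (3) decreases strictly from $\kappa'$ to $0$. This proves existence, uniqueness and continuity. Finally, as $\kappa\uparrow1$, the right side of (2) tends to $1$ uniformly on compact subsets of $[0,\rho)$. Hence $v_*\to\rho$. ∎

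### A.2 A reference model

Partition $N_0$ rows into a labeled set $\mathcal L$, of size $N_1$, and an unlabeled set $U$. Put $c=\rho_nN_0/p$, where $\rho_n\to\rho$. In the *reference model*, $\mathcal V$ is a uniformly random $p$-dimensional subspace of $\mathbb R^{N_0}$, and $u\mid\mathcal V\sim N(0,c\Pi)$. Given $u$, the labels $y_t$, $t\in\mathcal L$, are independent with law $\mu\{y_t(o_t+u_t)\}$. The offsets $o_t$ are deterministic and bounded. One observes $\mathcal V$ and the labels.

The posterior $\pi$ of $u$ satisfies (T1) and (T2) on $\mathcal V$ with constant $c$. Write $\langle\cdot\rangle$ for its expectation and $\bar u=\langle u\rangle$. Put $\psi_t=\psi_0(y_t,o_t+u_t)$ for $t\in\mathcal L$ and $\psi_t=0$ otherwise. Integration by parts gives $\bar u=c\Pi\langle\psi\rangle$, so $\|\bar u\|\le c\sqrt{N_1}$. It also gives
$$
p=\frac1c\sum_{t=1}^{N_0}\operatorname{Var}_\pi(u_t)-\sum_{t\in\mathcal L}\operatorname{Cov}_\pi(u_t,\psi_t). \tag{6}
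$$

Rotating the coordinates in $U$ preserves the joint law of the model and rotates $\pi$ in the same way. We use this as follows.

**(S)** For $t\in U$, we may replace $u_t$ by $w^\top u_U$, where $w$ is uniform on the unit sphere of $\mathbb R^U$ and independent of the data. The replacement is valid jointly with $u_{\mathcal L}$ and with all rotation-invariant functionals of $\pi$. It remains valid when $\pi$ is computed with incorrect offsets.

The first lemma is a form of the projection principle of Diaconis and Freedman (1984).

**Lemma 1.** *Let $X\in\mathbb R^m$ be centered and satisfy the inequality in (T1), with $c$ bounded. Put $v=\mathbb E\|X\|^2/m$, and let $w$ be independent and uniform on the unit sphere. As $m\to\infty$, the $W_2$ distance between the law of $w^\top X$ given $w$ and $N(0,v)$ tends to zero in probability, uniformly in the law of $X$.*

*Proof.* Let $X'$ be an independent copy of $X$. By (T1), $\operatorname{Var}\|X\|^2\le4c^2m$ and $\mathbb E(X^\top X')^2\le c^2m$. So the Gram matrix of $(X,X')/\sqrt m$ is $vI_2+o_P(1)$. Writing $w$ as a normalized Gaussian vector shows that $(w^\top X,w^\top X')$ is asymptotically $N(0,vI_2)$.

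Expanding the square now gives $\mathbb E_w\{\mathbb E_X\phi(w^\top X)-\mathbb E\phi(\sqrt vG)\}^2\to0$ for every bounded Lipschitz $\phi$. The bound $\mathbb E(w^\top X)^4\le3\mathbb E\|X\|^4/m^2\le C$ upgrades this to convergence in $W_2$. ∎

**Lemma 2.** *Suppose that $p/N_1\to\kappa'$ and $p/N_0\to\delta$, where $0<\delta<\min(\kappa',1)$. Suppose that the empirical law of the offsets tends to that of the difference of two independent draws from $\nu$. Put $v=v(\kappa',\delta)$ and $a=(\rho-v)/(\rho-\delta v)$. Then, in probability,*
$$
v_N:=\frac1{|U|}\sum_{t\in U}\operatorname{Var}_\pi(u_t)\to v,\qquad \frac{\|\bar u_U\|^2}{|U|}\to\rho-v,\qquad \frac{\bar u^\top u}{N_0}\to a\rho,\qquad \frac{\|\bar u\|^2}{N_0}\to a\rho .
$$

*Proof.* The true $u$ is spherically symmetric with $\|u\|^2\sim c\chi_p^2$. Hence $\|u_U\|^2/|U|\to\rho$ in $L^1$. Conditioning on the data gives
$$
v_N+\|\bar u_U\|^2/|U|\to\rho\quad\text{in }L^1. \tag{7}
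$$
Put $V_N=N_0^{-1}\sum_t\operatorname{Var}_\pi(u_t)$. Both $v_N$ and $V_N$ lie in $[0,c]$. For $s>\rho$, define $g_s=I_s$ and extend $\bar J_s$ accordingly.

Fix $t\in\mathcal L$. Let $\pi^t$ be the posterior with label $t$ hidden, so that the unlabeled set is $U\cup\{t\}$. By (T2), $W_2(\pi,\pi^t)\le c$. The corresponding quantities $(v_N^t,V_N^t)$ therefore differ from $(v_N,V_N)$ by $O(N_0^{-1/2})$.

Apply (S), Lemma 1 and (7) to $\pi^t$. Under $\pi^t$, the coordinate $u_t$ is asymptotically $N(\omega,v_N^t)$, where $\omega$ is its mean. Given $(v_N^t,V_N^t)$, this mean is asymptotically $N(0,(\rho-v_N^t)_+)$.

Given the other data, $y_t$ has law $\int\mu\{y_t(o_t+u_t)\}\,d\pi^t$. The posterior $\pi$ is $\pi^t$ reweighted by $\mu\{y_t(o_t+u_t)\}$. In the limit, this is the scalar experiment of Section A.1. The variance and covariance in (6) are bounded, by (T1). Thus (5) gives, for every continuous function $\phi=\phi(v_N,V_N)$ and uniformly in $t$,
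$$
\begin{aligned}
\mathbb E[\phi\operatorname{Var}_\pi(u_t)]&=\mathbb E[\phi\,\{v_N-v_N^2g_{v_N}(o_t)\}]+o(1),\\
-\mathbb E[\phi\operatorname{Cov}_\pi(u_t,\psi_t)]&=\mathbb E[\phi\,v_Ng_{v_N}(o_t)]+o(1).
\end{aligned} \tag{8}
$$

Insert (8) into (6) and divide by $N_1$. We obtain $\mathbb E[\phi D(v_N)]\to0$, where
$$
D(s)=\kappa'(1-s/\rho)-s\bar J_s(1-\delta s/\rho).
$$
The choice $\phi=D(v_N)$ shows that $D(v_N)\to0$ in $L^2$. By (7), $v_N\le\rho+o_P(1)$. By Proposition 1, $v$ is the only zero of $D$ in $[0,\rho]$. Hence $v_N\to v$, and (7) gives the second limit.

The first line of (8) now yields $\mathbb E[\phi\,(V_N-V)]\to0$, where
$$
V=v-(\delta/\kappa')v^2\bar J_v=v(1-\delta a)=\rho(1-a).
$$
Taking $\phi=V_N-V$ gives $V_N\to V$. Given the data, the true $u$ has law $\pi$. So (T1) implies $\|u-\bar u\|^2/N_0\to V$ and $(u-\bar u)^\top\bar u/N_0\to0$. Together with $\|u\|^2/N_0\to\rho$, these give the last two limits. ∎

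### A.3 Proofs of the upper bounds

We may assume $\bar\beta=0$. Fix a group; there are only $L$ of them. Put
$$
\sigma=\sqrt{\rho_n},\qquad \eta_n=\sqrt{\frac{\log n}d},\qquad \varepsilon_n=\frac{\log n}d+\sqrt{\frac{\log n}N}=o(\eta_n).
$$
Let $\xi=\mathbb E(y_tu_t)/\sigma$ for a pilot game. Gaussian integration by parts gives $\xi=2\sigma\mathbb EF'_{\rho_n}(o_t)$, which is bounded away from zero.

**Lemma 3.** *With probability tending to one, (4) has a unique solution. With $h=\hat\beta-\beta$,*
$$
\|h\|_\infty=O_P(\eta_n),\qquad 
|\hat\sigma-\sigma|+|\hat\xi-\xi|+\sup_x\Big|\frac1n\sum_{j:\beta_j\le x}h_j\Big|=O_P(\varepsilon_n).
$$

*Proof.* Given $u=Z_0\gamma$ and the outcomes, $\mathcal V$ is uniform among the $p$-dimensional subspaces containing $u$. With $Q=(y_{\mathcal P}^\top u)^2/\|u\|^2$, it follows that
$$
y_{\mathcal P}^\top\Pi y_{\mathcal P}=Q+(M-Q)B,\qquad B\sim\operatorname{Beta}\Big(\frac{p-1}2,\frac{N_0-p}2\Big).
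$$
Here $B=p/N_0+O_P(N^{-1/2})$ and $Q=M^2\xi^2/N_0+O_P(\sqrt N)$. Thus $\hat\xi-\xi=O_P(N^{-1/2})$.

Let $\Gamma(b,s)$ be the vector of left sides in (4). Then $\Gamma(\beta,\sigma)=(\mathbb EW,\xi)$. By Bernstein's inequality, $e=(W,\hat\xi)-\Gamma(\beta,\sigma)$ satisfies $\|e\|_\infty=O_P(\eta_n)$.

Equip $\{(b,s):\sum_ib_i=0\}$ with the inner product $(2/n)b^\top b'+ss'$, and denote its norm by $\|\cdot\|_*$. On this space, $\Gamma$ is the gradient of the strictly convex function
$$
\frac1{n(n-1)}\sum_{i\ne j}2\,\mathbb E\log\cosh\frac{b_i-b_j+sG}2 .
$$
This proves uniqueness. The derivative $\mathsf H$ of $\Gamma$ at $(\beta,\sigma)$ is self-adjoint. Its quadratic form at $q=(q_1,\ldots,q_n,q_0)$ is
$$
\frac2{n(n-1)}\sum_{i\ne j}\mathbb E\big[\mu'(\beta_i-\beta_j+\sigma G)(q_i-q_j+q_0G)^2\big]\ge C^{-1}\|q\|_*^2,
$$
as is seen by restricting to $|G|\le1$. Moreover, $(\mathsf Hq)_i=a_iq_i+O(\|q\|_*)$ with $a_i\ge C^{-1}$. These two facts imply $\|\mathsf H^{-1}\|_{\infty\to\infty}\le C$.

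The derivative of $\Gamma$ is Lipschitz in the sup norm. Hence $q\mapsto q-\mathsf H^{-1}\{\Gamma((\beta,\sigma)+q)-(W,\hat\xi)\}$ is a contraction on a sup-norm ball of radius $C\|e\|_\infty$. Its fixed point solves (4), and in the sup norm
$$
(h,\hat\sigma-\sigma)=\mathsf H^{-1}e+O_P(\eta_n^2).
$$

For a bounded deterministic vector $q$, the inner product of $q$ with $\mathsf H^{-1}e$ equals that of the bounded vector $\mathsf H^{-1}q$ with $e$. The latter is a centered average of $M$ independent bounded variables, plus a bounded multiple of $\hat\xi-\xi$. Apply Hoeffding's inequality and a union bound to the vector $(0,1)$ and to the at most $n$ centered indicators of the sets $\{j:\beta_j\le x\}$. This proves the remaining claims. ∎

**Lemma 4.** *Put $\alpha=\gamma^\top\Sigma\hat\gamma/\|\hat\gamma\|_\Sigma$ and $\tau^2=\rho_n-\alpha^2$. Then $\alpha\to\sqrt{\rho-v_L}$ and $\tau^2\to v_L$ in probability. Furthermore,*
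$$
\tilde\gamma=\{1+O_P(\varepsilon_n)\}\frac{\alpha\hat\gamma}{\|\hat\gamma\|_\Sigma},\qquad |\hat\alpha-\alpha|+|\hat v-\tau^2|=O_P(\varepsilon_n).
$$

*Proof.* Let $f$ be the vector in Step 2 computed with the true offsets and with $c=\rho_nN_0/p$. Condition on the pairs and the groups. Consider the reference model with $\mathcal L=\mathcal T$, $U=\mathcal P$, $\kappa'=\kappa/\ell_L$ and $\delta=\kappa/(\ell_L+1/L)$. The hypotheses of Lemma 2 hold in probability, because the groups are random.

The actual law of $(\mathcal V,u,y_{\mathcal T})$ differs from the reference law only through $\|u\|^2$. This has law $\rho_n\chi^2_{N_0}$ in place of $c\chi_p^2$. After centering at $\rho_nN_0$ and dividing by $\sqrt{N_0}$, both laws converge in total variation to nondegenerate normal laws. They are therefore mutually contiguous. By Lemma 2, $f^\top u/N_0$ and $\|f\|^2/N_0$ tend to $a\rho$ under the actual law.

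We have $\langle\|u\|^2\rangle\le cp+c^2N_0$. Hence (T2) and Lemma 3 give
$$
\|\hat f-f\|\le O_P(1)\{\|\hat o-o\|+|\hat c-c|\sqrt N\}=o_P(\sqrt N).
$$
So the same two limits hold for $\hat f$.

The procedure is equivariant under invertible linear changes of the covariates. We may thus take $\Sigma=I$ and $\gamma=(\sigma,0,\ldots,0)^\top$. Write
$$
Z_0=\big[\,u/\sigma,\ \ u\zeta^\top/\|u\|+Z_\perp\big].
$$
Given $u$, the vector $\zeta\sim N(0,I_{p-1})$ is independent of $Z_\perp$, whose columns are independent standard Gaussian vectors in $u^\perp$. The vector $\hat f$ depends on $Z_0$ only through $\mathcal V$ and the outcomes.

Let $\hat f_\perp$ be the component of $\hat f$ orthogonal to $u$, and write $\hat\gamma=(\hat\gamma_1,\hat\gamma_\perp)$. Then $Z_\perp\hat\gamma_\perp=\hat f_\perp$. The law of a quadratic form in an inverse Wishart matrix gives
$$
\|\hat\gamma_\perp\|^2\overset d=\frac{\|\hat f_\perp\|^2}{\chi^2_{N_0-p+1}}\to\frac{\rho a(1-a)}{1-\delta}.
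$$
Taking components along $u$, and using $\zeta^\top\hat\gamma_\perp=O_P(1)$, gives $\hat\gamma_1\to a\sqrt\rho$. Consequently,
$$
\alpha^2\to\frac{\rho a}{a+(1-a)/(1-\delta)}=\rho-v_L .
$$

Finally, the calibration games are independent of $\hat\gamma$. For such a game, $s_t=z_t^\top\hat\gamma/\|\hat\gamma\|_\Sigma$ is standard normal and $\mathbb E(s_t\mid u_t)=\alpha u_t/\sigma^2$. Hence $\mathbb E(y_ts_t)=\alpha\xi/\sigma$. The averages of $y_ts_t$ and $s_t^2$ have errors $O_P(N^{-1/2})$, and Lemma 3 completes the proof. ∎

Let $\mathcal E=\mathcal M\setminus\mathcal T$. Let $\mathcal F$ be generated by the groups, the index set $\mathcal E$ and all games outside $\mathcal E$. Given $\mathcal F$, the games in $\mathcal E$ are independent and identically distributed. Each member of $\mathcal G$ has the same expected number $d'$ of games, against uniformly distributed opponents, and $d'/d\to1-2/L$ in probability.

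For $t\in\mathcal E$, put $\omega_t=\alpha z_t^\top\hat\gamma/\|\hat\gamma\|_\Sigma$. Given $\mathcal F$, we have $\omega_t\sim N(0,\alpha^2)$, and $u_t-\omega_t\sim N(0,\tau^2)$ independently. Given also the pair and $\omega_t$, the outcome therefore has law $F_{\tau^2}\{y_t(o_t+\omega_t)\}$. Define
$$
\Lambda_i=\frac1{d'}\sum_{t\in\mathcal E}x_{ti}\psi_{\tau^2}(y_t,o_t+\omega_t),\qquad 
\mathsf J_i=\frac1{n-1}\sum_{j\ne i}\mathbb EI_{\tau^2}(\beta_i-\beta_j+\alpha G).
$$
Given $\mathcal F$, the sum $\Lambda_i$ has mean zero and variance $\mathsf J_i/d'$. Its terms are bounded by $1/d'$. By Lemma 4, $\max_i|\mathsf J_i-J_{v_L}(\beta_i)|\to0$ in probability.

**Lemma 5.** $\max_{i\in\mathcal G}|\tilde\beta_i-\beta_i-\Lambda_i/\mathsf J_i|=O_P(\varepsilon_n)$.

*Proof.* Work on an $\mathcal F$-measurable event on which the bounds in Lemmas 3 and 4 hold with a fixed constant. Consider
$$
R_i=\frac1{d'}\sum_{t\in\mathcal E}x_{ti}\big\{\psi_{\hat v}(y_t,\hat o_t+z_t^\top\tilde\gamma)-\psi_{\tau^2}(y_t,o_t+\omega_t)\big\}.
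$$
The expression in braces is at most $C\eta_n(1+|\omega_t|)$ in absolute value. Bernstein's inequality and a union bound give $\max_i|R_i-\mathbb E(R_i\mid\mathcal F)|=O_P(\eta_n^2)$.

Taylor's formula and the information identity give
$$
\mathbb E(R_i\mid\mathcal F)=-\frac1{n-1}\sum_{j\ne i}(h_i-h_j)\,\mathbb EI_{\tau^2}(\beta_i-\beta_j+\alpha G)+O(\varepsilon_n).
$$
The weight multiplying $h_j$ is a bounded Lipschitz function of $\beta_j$. By summation by parts and Lemma 3, the terms involving $h_j$ contribute $O(\varepsilon_n)$, uniformly in $i$. Thus $R_i=-\mathsf J_ih_i+O_P(\varepsilon_n)$ uniformly.

Finally, $\tilde\beta_i-\beta_i=h_i+d'(\Lambda_i+R_i)/(D_i\hat J_i)$. Each of $h_i$, $\Lambda_i$, $D_i/d'-1$ and $\hat J_i-\mathsf J_i$ is $O_P(\eta_n)$ uniformly in $i$. The claim follows. ∎

*Proof of Theorem 1(a).* The vector $\alpha\hat\gamma/\|\hat\gamma\|_\Sigma$ is the $\Sigma$-orthogonal projection of $\gamma$ on the line spanned by $\hat\gamma$. Its squared error is $\tau^2$, so Lemma 4 gives the result. ∎

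*Proof of Theorem 2(a).* When $d/\log^2n\to\infty$, we have $\sqrt d\,\varepsilon_n\to0$. Given $\mathcal F$, the Lindeberg theorem applies to $(\Lambda_1,\ldots,\Lambda_k)$. The correlations are $O(1/n)$, since they come only from games between these subjects. Now apply Lemma 5. ∎

*Proof of Theorem 3(a).* For fixed $x>0$, Bernstein's inequality and $\log n=o(d)$ give
$$
\mathbb P\Big(\frac{|\Lambda_i|}{\mathsf J_i}>x\sqrt{\frac{\log n}{d'\mathsf J_i}}\ \Big|\ \mathcal F\Big)\le2n^{-(1-o(1))x^2/2}.
$$
Together with Lemma 5, this shows that all errors $\tilde\beta_i-\beta_i$ are $O_P(\eta_n)$, uniformly. Since $K=n^{o(1)}$, the errors of the top $K$ subjects are uniformly $o_P(\eta_n)$.

Choose $L$ large and $r>0$ small enough that $(1-2/L)J_{v_L}(b')\ge J_{v_*}(b)/(1+\epsilon/4)$ whenever $|b'-b|\le r$. With probability tending to one, all subjects with $|\beta_i-b|\le r$ then have errors at most $(1+\epsilon/2)\Delta_*$. So those outside the top $K$ cannot overtake a top subject. Subjects with $\beta_i<b-r$ cannot do so either, because $\eta_n\to0$. ∎

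### A.4 Proofs of the lower bounds

Fix $\lambda>0$. Give the statistician $\lfloor\lambda N\rfloor$ additional independent covariate vectors without outcomes, which can only make the problem easier. These rows form $U$, and the games form $\mathcal L$. Put
$$
N_0=N+\lfloor\lambda N\rfloor,\qquad c=\rho N_0/p,\qquad v=v\big(\kappa,\kappa/(1+\lambda)\big).
$$
Then $v\to v_*$ as $\lambda\downarrow0$. Let $Z$ be the full $N_0\times p$ design.

**Lemma 6.** *There are priors on $(\Sigma,\gamma)$, not depending on $\beta$, that give $\mathcal S_n$ probability tending to one and have the following property. Uniformly in $\beta$, the joint law of the data and $u=Z\gamma$ is within $o(1)$ in total variation of a law under which*

*(i) given the pairs, $(\mathcal V,u,y)$ follows the reference model;*

*(ii) given $\mathcal V$, the matrix $Z$ is independent of everything else, with a law not depending on $\beta$.*

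*Proof.* Write $\Sigma=T^\top T$, with $T$ upper triangular with positive diagonal, and put $\theta=T\gamma$. Then $Z=QAT$, where $QA$ is the QR decomposition of a standard Gaussian matrix. The frame $Q$ is uniform and independent of $A$. The entries of $A$ are independent, with $A_{kk}^2\sim\chi^2_{N_0-k+1}$ and $A_{kj}\sim N(0,1)$ for $j>k$. Note that $u=QA\theta$ and $\gamma^\top\Sigma\gamma=\|\theta\|^2$.

Let $B_1,\ldots,B_p$ be independent, where $B_k$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{N_0-k+1}$. Define the prior on $\theta$ backwards, for $k=p,\ldots,1$, by
$$
\theta_k=B_k\sqrt{c-S_k},\qquad S_k=\sum_{j>k}\theta_j^2 .
$$
The product $A_{kk}B_k$ is standard normal. Condition on $(\theta_j)_{j>k}$ and on the rows of $A$ below row $k$. Then
$$
(A\theta)_k=A_{kk}B_k\sqrt{c-S_k}+\sum_{j>k}A_{kj}\theta_j
$$
is a sum of independent $N(0,c-S_k)$ and $N(0,S_k)$ variables. Hence $A\theta\sim N(0,cI_p)$ exactly.

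Also, $\|\theta\|^2=c\{1-\prod_k(1-B_k^2)\}$. The product has mean $1-p/N_0$. For each factor, the second moment divided by the squared mean is $1+O(N^{-2})$. So $\|\theta\|^2$ has mean $\rho$ and variance $O(1/N)$, and $\mathcal S_n$ has prior probability tending to one.

Choose a compact set containing $A$ with probability at least $1-1/N$. Take $T$ from (T4), with $\epsilon=1/N$, independently of everything else. Up to $2/N$ in total variation, we may replace $AT$ by a matrix independent of $(Q,A,\theta)$, the pairs and the outcomes.

Finally, $u\mid Q\sim N(0,cQQ^\top)$ depends on $Q$ only through its column space $\mathcal V$. Given $\mathcal V$, the frame $Q$ is therefore independent of $u$ and the outcomes. This proves (i) and (ii). ∎

For bounded losses, it now suffices to bound Bayes risks in the reference model. Fix a subject $k$. Let $P_b$ be the law of the pairs, $\mathcal V$ and the outcomes in that model when $\beta_k$ is replaced by $b$.

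**Lemma 7.** *Uniformly in $k$, and in $b,b'$ from a bounded interval,*
$$
\operatorname{KL}(P_b\|P_{b'})\le\frac d2(b-b')^2\{J_v(b)+o(1)+C|b-b'|\}.
$$
*In particular, the Fisher information of $P_b$ is at most $d\{J_v(b)+o(1)\}$.*

*Proof.* Condition on the pairs, and let $S$ be the set of games played by $k$. By symmetry, we may list $k$ first in each of them. The law of $\mathcal V$ and of the outcomes outside $S$ does not depend on $b$. We reveal the outcomes in $S$ one at a time and use the chain rule.

Fix $t\in S$, with opponent $j$. Let $U'$ consist of $U$, the game $t$ and the later games in $S$. Let $\langle\cdot\rangle_{b_1}$ be the posterior given the labels outside $U'$, computed with $\beta_k=b_1$. Define the predictive log odds
$$
\ell(b_1,b_2)=\log\frac{\langle\mu(b_2-\beta_j+u_t)\rangle_{b_1}}{\langle\mu(-b_2+\beta_j-u_t)\rangle_{b_1}} .
$$
Put $A=\ell(b,b')-\ell(b,b)$ and $R=\ell(b',b')-\ell(b,b')$. The term $A$ is the direct effect of changing the merit. The term $R$ is its effect through the posterior.

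We have $0\le\partial_2\ell\le1$ and $|\partial_2^2\ell|\le C$. As a function of its second log odds, the Bernoulli divergence has second derivative at most $1/4$ and bounded third derivative. The conditional divergence of $y_t$ is therefore at most
$$
\frac{(b-b')^2}2\cdot\frac{\langle\mu'\rangle_b^2}{\langle\mu\rangle_b(1-\langle\mu\rangle_b)}+C|b-b'|^3+\frac{|b-b'||R|}4+\frac{R^2}8, \tag{9}
$$
where $\mu$ and $\mu'$ are evaluated at $b-\beta_j+u_t$.

We next bound $R$. Let $\Psi$ be the sum of the scores $\psi_s$ over the earlier games $s\in S$, evaluated at $b_1$. It is $\sqrt{|S|}/4$-Lipschitz in $u$. By (S), replace $u_t$ by $w^\top u_{U'}$, and put $\phi_{y,w}(u)=\mu\{y(b'-\beta_j+w^\top u_{U'})\}$. Then
$$
\partial_1\ell(b_1,b')=\sum_{y=\pm1}y\,\frac{\operatorname{Cov}_{b_1}(\Psi,\phi_{y,w})}{\langle\phi_{y,w}\rangle_{b_1}} .
$$
Jensen's inequality and (T1) give $1/\langle\phi_{y,w}\rangle_{b_1}\le CE(w)$, where $E(w)=\exp|w^\top\bar u_{U'}|$. Since $\|\bar u\|\le c\sqrt N$ and $|U'|\ge\lambda N$, we have $\mathbb E_wE(w)^4\le C$.

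Let $q(w)$ satisfy $\mathbb E_wq^2=1$, and put $\Phi(u)=\mathbb E_w[qE\phi_{y,w}(u)]$. By Hölder's inequality, the derivative of $\Phi$ in any unit direction $e$ of $\mathbb R^{U'}$ is at most
$$
(\mathbb E_wE^4)^{1/4}\{\mathbb E_w(e^\top w)^4\}^{1/4}\le C/\sqrt N .
$$
Thus (T1) gives $|\operatorname{Cov}_{b_1}(\Psi,\Phi)|\le C\sqrt{|S|/N}$. Taking the supremum over $q$ yields
$$
\mathbb E_w\big[E(w)^2\operatorname{Cov}_{b_1}(\Psi,\phi_{y,w})^2\big]\le C|S|/N .
$$
Integrating over $b_1$ between $b$ and $b'$, we conclude that $\mathbb ER^2\le C(b-b')^2|S|/N$.

With probability tending to one, $|S|\le2d=o(N)$ and the empirical law of the offsets is within $o(1)$ of its limit. On this event, Lemmas 1 and 2 and (S) apply to the correctly specified posterior $\langle\cdot\rangle_b$. The ratio in (9) is bounded by $1/4$, so its expectation is $g_v(b-\beta_j)+o(1)$. This is uniform in $t$, $k$ and $b$, because the lemmas hold along arbitrary sequences.

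Off that event, (9) has expectation at most $C(b-b')^2$. Since $\mathbb E|S|^2\le2d^2$, the total contribution is $o(d)(b-b')^2$. Now sum over $t\in S$ and average over the opponents to obtain the stated bound. Letting $b'\to b$ for fixed $n$, with Fatou's lemma, gives the bound on the Fisher information. ∎

*Proof of Theorem 1(b).* Work under the approximating law of Lemma 6. Given the data, $\|u_U-Z_U\check\gamma\|$ is a 1-Lipschitz function of $u$. Its second moment is at least $|U|v_N$, and by (T1) its variance is at most $c$. Lemma 2 therefore gives
$$
\|u_U-Z_U\check\gamma\|^2/|U|\ge v-o_P(1).
$$
The same holds under the actual prior mixture. There $\check\gamma$ does not use the additional rows, so the left side equals $\|\check\gamma-\gamma\|_\Sigma^2\,\chi^2_{|U|}/|U|$. Take $\lambda$ small enough that $v>v_*-\epsilon$. ∎

*Proof of Theorem 2(b).* Give $\beta_1'$ the squared-cosine prior on $[\beta_1-H/\sqrt d,\beta_1+H/\sqrt d]$, whose Fisher information is $\pi^2d/H^2$. The target is $(1-1/n)\beta_1'$ plus a known constant. Projecting the estimator onto the range of the target makes $d$ times its squared error no larger than the truncated loss.

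By Lemmas 6 and 7 and the van Trees inequality, the Bayes risk is at least
$$
\frac{(1-1/n)^2}{J_v(b_1)+\pi^2/H^2+o(1)}-o(1).
$$
Let $n\to\infty$ and then $\lambda\downarrow0$. ∎

*Proof of Theorem 3(b).* Put $\Delta=(1-\epsilon)\Delta_*$ and $m=\lfloor n/\log n\rfloor$. Start from merits that satisfy Assumption 3 and are all at most $b$. Set $K-1$ of them to $b+\Delta$, and set $m$ others to $b$. Call the resulting vector $\beta^0$.

Let $\mathcal B_n$ consist of the $m$ vectors obtained from $\beta^0$ by raising one of these $m$ merits to $b+\Delta$. Only $o(n)$ coordinates have changed, so these vectors have the stated properties. Recovering the top $K$ identifies the raised subject.

By Lemma 7, the divergence of each of the $m$ laws from the law under $\beta^0$ is at most
$$
\Big\{(1-\epsilon)^2\frac{J_v(b)}{J_{v_*}(b)}+o(1)\Big\}\log n .
$$
This also bounds the mutual information under the uniform prior on $\mathcal B_n$. Since $\log m\sim\log n$, Fano's inequality and Lemma 6 give a limiting error probability of at least $1-(1-\epsilon)^2J_v(b)/J_{v_*}(b)$. As $\lambda\downarrow0$, this tends to $2\epsilon-\epsilon^2>\epsilon$. ∎

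*Proof of Theorem 4.* Fix $\kappa_0<1$. Restrict to $\Sigma=\operatorname{diag}(\Sigma',I)$ and $\gamma=(\gamma',0)$, where $\gamma'$ has dimension $\lfloor\kappa_0N\rfloor$. The remaining covariates are independent noise. The three preceding proofs therefore apply with $\kappa_0$ in place of $\kappa$. Let $\kappa_0\uparrow1$ and use Proposition 1. ∎
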